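\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\hth}{\widehat\theta}
\newcommand{\plug}{\delta^{\mathrm{pl}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\interior}{int}
\allowdisplaybreaks

\title{Minimax and Bayes Optimality of the\\ Expected Utility Regret Rule: A Simpler Proof}
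\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study revisits the choice of a portfolio from data when the feasible set is a finite union of convex classes and the loss is expected utility regret. \citet{Kato2026} proves that one rule, the Expected Utility Regret (EUR) rule, attains the exact minimax constant and, under every continuous prior, the exact Bayes constant. We give a simpler proof for the same rule under the same assumptions. One integration by parts shows that, under a smooth prior, no rule improves on the maximum likelihood plug-in portfolio by more than $o(1/n)$. A single calculation of the plug-in regret then gives every upper and lower bound of order $1/n$, for bounded and unbounded returns alike. The minimax lower bound of order $1/\sqrt n$ follows by extracting a weakly convergent subsequence. The proof needs no normal approximation of the posterior, no information inequality, and no minimax duality.
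\end{abstract}

\section{Introduction}
This study concerns an investor who uses $n$ past returns to pick one of finitely many convex portfolio classes and a portfolio inside it. The investor is charged the expected utility lost relative to the best feasible portfolio. \citet{Kato2026} introduces the EUR rule for this problem and shows that it is asymptotically optimal in two senses at once. Its worst-case expected regret attains the minimax constant, at rate $n^{-1/2}$ if two classes can tie and at rate $n^{-1}$ otherwise. Its average expected regret attains the Bayes constant, at rate $n^{-1}$, under every prior with a continuous density. Our goal is a simpler proof of this result, which consists of Theorems~5.4 and~6.3 of that paper. We keep the rule, the assumptions, the constants, and the set of competing rules, and we include the one-class model with unbounded returns.

The original proof \citep[Appendices~I and~K.1]{Kato2026}, the only one we know of, has three separate lower-bound arguments. The minimax bound uses a duality theorem on a weak-$*$ compact set of Gaussian rules and the convergence of Bayes risks under finite priors. The Bayes bound uses a normal approximation of the posterior, including its moments, and then repeats the limit calculation for the exact Bayes decision. The one-class model requires a localized van Trees inequality and a partition of the prior.

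\subsection{Contributions}
Our main step replaces the second and third arguments by one comparison (Lemma~\ref{lem:compare}). Under a smooth prior, the joint score of the parameter and the sample has conditional mean zero given the sample. The posterior mean is therefore close to the maximum likelihood estimate in $L^2$, and a Taylor expansion bounds the gain from abandoning the plug-in portfolio by $o(1/n)$. The Bayes lower bound thus needs no calculation of its own.

We next observe that, with high probability, the EUR rule \emph{is} the plug-in rule on its second sample unless three classes are nearly optimal (Lemma~\ref{lem:screen}). All constants of order $1/n$ can then be computed once, for a rule without tuning parameters. We compute them in coordinates in which each class is optimal on an orthant, so that one application of dominated convergence handles the ties.

At order $n^{-1/2}$, a classical subsequence argument produces a Gaussian rule directly from any sequence of portfolio rules. This removes duality, finite priors, and uniform integrability. The original upper bound also proves, through an auxiliary experiment with diffuse nuisance means, that adding classes cannot lower the Gaussian value. We avoid this step because every subset of a tie is the exact set of optimal classes at a nearby parameter.

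Several ideas are retained from \citet{Kato2026}: the screening bound, the volume bound at triple ties, the rescaling near pairwise ties, the continuity of the Gaussian value, and the treatment of the linear program by discretization and Lindeberg replacement. We prove each in the form we need and quote no result of that paper.

\subsection{Related Literature}
The proof combines ideas from three lines of work.

\paragraph{Integration by parts.}
The score identity is the one behind the van Trees inequality \citep{Gill1995}. Integrating first over the sample and then over the parameter, as we do, follows \citet{Gassiat2024}. \citet{Woodroofe1992} uses a related identity to obtain posterior expansions that can be integrated over the data. We use the identity to compare two decisions, which also works for the nonquadratic loss at a tie.

\paragraph{Plug-in decisions and Bayes regret.}
A small perturbation of the values changes a discrete decision only when the two best values are close. This is the margin argument of \citet{Audibert2007}, which we apply to the posterior expected utility. Earlier asymptotics of Bayes risk near a decision boundary include \citet{Johnson1974} for testing and \citet{Komiyama2021} for best-arm identification.

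\paragraph{Local asymptotics.}
Our subsequence argument is the finite-action case of the usual proof of Le Cam's asymptotic representation theorem \citep{vanderVaart1998}, a theorem that \citet{Hirano2009} apply to treatment choice. \citet{Joo2025} studies the minimax rule for Gaussian selection among several actions and its continuity in the covariance. We do not need the form of that rule.

\medskip
Section~\ref{sec:setup} states the problem, Section~\ref{sec:analysis} treats the plug-in rule, and Section~\ref{sec:eur} recalls the EUR rule. Sections~\ref{sec:minimax} and~\ref{sec:bayes} give the two optimality theorems, and Section~\ref{sec:conclusion} concludes. The lemmas and propositions are proved in the appendices.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, the operator norm, or the size of a finite set, $|\cdot|_\infty$ for the maximum norm, and $\|\cdot\|_k$ for the $L^k$ norm of a random quantity. The standard normal distribution function is $\Phi$, and $\rightsquigarrow$ denotes convergence in distribution. The positive constants $c$ and $C$ may change from line to line and depend on neither $n$ nor the parameter.

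\section{Setup}
\label{sec:setup}

\subsection{Returns and Portfolio Classes}
The sample $D=(R_1,\ldots,R_n)$ consists of independent return vectors in $\bbR^K$ with law $P_\theta$. The evaluation set $\Theta\subset\bbR^p$ is the closure of a bounded open set with piecewise $C^2$ boundary. It lies in the interior of a compact estimation set $\Theta^+$. The feasible set $\calW=\bigcup_{m\in\mathfrak M}\calW_m$ is a finite union of nonempty compact convex classes. For a utility $U$ and initial wealth $x_0$, put
\begin{align*}
 V(\theta,w)&=\E_\theta[U(x_0+w^\top R)],&
 B_m(\theta)&=\max_{w\in\calW_m}V(\theta,w),\\
 B^\star(\theta)&=\max_{m\in\mathfrak M}B_m(\theta),&
 g_m(\theta)&=B^\star(\theta)-B_m(\theta).
\end{align*}
We call $g_m$ the gap of class $m$ and let $w_m(\theta)$ attain $B_m(\theta)$. The optimal classes form the set $A(\theta)=\{m:g_m(\theta)=0\}$, whose smallest index is $m(\theta)$. The set of ties is $\calT=\{\theta\in\Theta:|A(\theta)|\geq2\}$. With several classes, $\Delta(\theta)=\min_{j\neq m(\theta)}g_j(\theta)$ is the difference between the two largest class values.

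\subsection{Expected Utility Regret}
The regret of a portfolio is $r(\theta,w)=B^\star(\theta)-V(\theta,w)$. A rule $\delta_n$ is any measurable, possibly randomized, choice $\widehat w\in\calW$ based on $D$. Its expected regret is $\calR_n(\delta_n,\theta)=\E_\theta[r(\theta,\widehat w)]$. For a continuous $h\geq0$ on $\Theta$, the minimax and Bayes values are
\begin{align*}
 \calV_n^{\mathrm{mm}}=\inf_{\delta_n}\sup_{\theta\in\Theta}\calR_n(\delta_n,\theta),
 \qquad
 \calV_n^h=\inf_{\delta_n}\int_\Theta\calR_n(\delta_n,\theta)h(\theta)\rmd\theta.
\end{align*}
Prior densities are the case $\int h=1$, but it is convenient to leave $h$ unnormalized.

\section{Analyses of Estimation Error and Plug-in Regret}
\label{sec:analysis}

\subsection{Return Model}
Let $p_\theta$ be the density, $S_\theta=\nabla\log p_\theta$ the score, and $I_\theta$ the Fisher information. Let $\hth$ be the lexicographically smallest maximizer of the likelihood over $\Theta^+$, and define
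\begin{align*}
 \bar S=\frac1n\sum_{i=1}^nS_\theta(R_i),\qquad \eta=\hth-\theta-I_\theta^{-1}\bar S.
\end{align*}
We work under either of two assumptions, which restate Assumptions~3.2 and~3.3 of \citet{Kato2026}.

\begin{assumption}[Regular return model]
\label{ass:A}
The densities are taken with respect to a finite measure on a bounded subset of $\bbR^K$.
\begin{enumerate}[label=(\roman*),leftmargin=2.1em]
\item Near $\Theta^+$, $p_\theta$ is uniformly bounded above and away from zero and has four continuous, uniformly bounded derivatives in $\theta$. On $\Theta^+$, the parameter is identified and $I_\theta$ is uniformly positive definite.
\item The utility is increasing, concave, and $C^4$ near the attainable wealth interval. Each class is either a point or satisfies the following uniformly over $\Theta^+$: the Hessian of $V(\theta,\cdot)$ along the class is uniformly negative definite, and $w_m(\theta)$ stays away from the relative boundary.
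\item For $\theta\in\calT$ and $m\in A(\theta)$, the vectors $\nabla(B_m-B_j)(\theta)$, $j\in A(\theta)\setminus\{m\}$, are linearly independent.
\item Near each $\theta\in\calT\cap\partial\Theta$, the boundary is smooth, and its normal at $\theta$ is outside the span of these vectors.
\end{enumerate}
\end{assumption}

Conditions (iii) and (iv) do not depend on the choice of $m\in A(\theta)$. The original assumption also asks that tied classes have distinct optimizers, which we do not use.

\begin{assumption}[One class, possibly unbounded returns]
\label{ass:B}
There is a single, full-dimensional class, and the dominating measure is $\sigma$-finite.
\begin{enumerate}[label=(\roman*),leftmargin=2.1em]
\item Near $\Theta^+$, the model is identified and differentiable in quadratic mean, the score is centered with bounded fourth moments, and $I_\theta$ is continuous and positive definite. The estimator $\hth$ exists and is measurable. Every bounded statistic $\psi(D)$ satisfies
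\begin{align}
 \nabla\E_\theta[\psi]=n\,\E_\theta[\psi\bar S].
 \label{eq:diff}
\end{align}
\item Near $\Theta^+\times\calW$, $V$ is $C^3$ and the eigenvalues of $-\nabla_w^2V$ are bounded above and away from zero. The optimizer stays away from $\partial\calW$.
\item Uniformly over $\theta\in\Theta$,
\begin{align}
 \|\eta\|_2=o(n^{-1/2}),\qquad \|\hth-\theta\|_4=O(n^{-1/2}).
 \label{eq:mle}
\end{align}
\end{enumerate}
\end{assumption}

Under either assumption, $V$ is $C^3$ near $\Theta^+\times\calW$, \eqref{eq:diff} holds, and $\|\bar S\|_4\leq Cn^{-1/2}$. The implicit function theorem, applied in the affine hull of a class, shows that $w_m$ and $B_m$ are $C^2$ near $\Theta^+$. The gaps are therefore Lipschitz and $\Delta$ is continuous. Strong concavity gives
\begin{align}
 B_m(\theta)-V(\theta,w)\geq c\,|w-w_m(\theta)|^2
 \qquad(\theta\in\Theta^+,\ w\in\calW_m).
 \label{eq:concave}
\end{align}
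We use Lipschitz and Taylor bounds on compact sets that need not be convex. For distant pairs of points, such bounds follow from boundedness.

\subsection{Estimation Error and Ties}
The first lemma is a standard likelihood estimate. It shows in particular that \eqref{eq:mle} holds under both assumptions.

\begin{lemma}[Estimation error]
\label{lem:mle}
Under Assumption~\ref{ass:A}, for all $\theta\in\Theta$ and $t>0$,
\begin{align*}
 \Pr\nolimits_\theta(|\hth-\theta|\geq t)\leq Ce^{-cnt^2},\qquad \|\eta\|_2\leq C/n.
\end{align*}
\end{lemma}

The second lemma straightens the ties and the boundary of $\Theta$ at the same time.

\begin{lemma}[Coordinates at a tie]
\label{lem:chart}
Under Assumption~\ref{ass:A}, each $\theta_0\in\Theta$ has an open neighborhood $O$ on which the gaps of the classes outside $A(\theta_0)$ are bounded away from zero. If $\theta_0\in\calT$ and $m\in A(\theta_0)$, we can choose $O$ with $C^1$ coordinates $x\in(-a,a)^p$, centered at $\theta_0$, such that $|\det\partial\theta/\partial x|$ is bounded and
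\begin{itemize}
\item each $B_m-B_j$ with $j\in A(\theta_0)\setminus\{m\}$ is a coordinate;
\item either $O\subset\interior\Theta$, or one further coordinate is positive exactly on $\interior\Theta$.
\end{itemize}
We call these the distinguished coordinates. Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=2.1em]
\item The set $\calT$ is Lebesgue null, and the set of $\theta\in\Theta$ at which three or more gaps are at most $b$ has volume $O(b^2)$ as $b\to0$.
\item If $\theta_0\in\calT$ and $\varnothing\neq M\subseteq A(\theta_0)$, then $\theta_0$ is a limit of points $\theta\in\interior\Theta$ with $A(\theta)=M$.
\end{enumerate}
\end{lemma}

\subsection{Regret of the Plug-in Rule}
The plug-in rule $\plug_n$ selects the class $\widehat m=m(\hth)$ and holds $w_{\widehat m}(\hth)$. With $\dot w_m$ the Jacobian of $w_m$, define
\begin{align*}
 \Psi_m(\theta)&=-\dot w_m(\theta)^\top\nabla_w^2V(\theta,w_m(\theta))\,\dot w_m(\theta),
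 \qquad c_m(\theta)=\tfrac12\tr\big(\Psi_m(\theta)I_\theta^{-1}\big),\\
 s_{m\ell}^2(\theta)&=\nabla(B_m-B_\ell)(\theta)^\top I_\theta^{-1}\nabla(B_m-B_\ell)(\theta).
\end{align*}
Let $\calT_{m\ell}=\{\theta\in\interior\Theta:A(\theta)=\{m,\ell\}\}$ for $m\neq\ell$. The Bayes constant of \citet{Kato2026} is
\begin{align}
 C_{\mathrm B}(h)=\int_\Theta c_{m(\theta)}(\theta)h(\theta)\rmd\theta
 +\frac12\sum_{\{m,\ell\}}\int_{\calT_{m\ell}}
 \frac{s_{m\ell}^2\,h}{|\nabla(B_m-B_\ell)|}\rmd\mathcal H^{p-1},
 \label{eq:CB}
\end{align}
where the sum runs over unordered pairs and $\mathcal H^{p-1}$ is Hausdorff measure. The two terms are the costs of allocation and of selection.

\begin{proposition}[Plug-in regret]
\label{prop:plug}
Under either assumption, every continuous $h\geq0$ satisfies
\begin{align*}
 n\int_\Theta\calR_n(\plug_n,\theta)h(\theta)\rmd\theta\longrightarrow C_{\mathrm B}(h)<\infty.
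\end{align*}
If $\calT=\varnothing$, then $n\calR_n(\plug_n,\theta)\to c_{m(\theta)}(\theta)$ uniformly on $\Theta$.
\end{proposition}

The proofs for this section are in Appendix~\ref{app:plug}.

\section{The Expected Utility Regret Rule}
\label{sec:eur}

\subsection{The Gaussian Comparison}
For $M\subseteq\mathfrak M$ with $|M|\geq2$, let $m_0=\min M$ and $q=|M|-1$, and put
\begin{align*}
 d_M=(B_j-B_{m_0})_{j\in M\setminus\{m_0\}},\qquad
 \Omega_M(\theta)=\nabla d_M(\theta)I_\theta^{-1}\nabla d_M(\theta)^\top.
\end{align*}
Every vector in $\bbR^q$ is given an extra coordinate, indexed by $m_0$ and equal to zero. Selecting $j\in M$ at the mean $\mu\in\bbR^q$ costs $L(\mu,j)=\max_{i\in M}\mu_i-\mu_j$. A \emph{selector} is a measurable map $\pi$ from $\bbR^q$ to probability vectors on $M$, and its Gaussian risk is
\begin{align*}
 \calG(\pi,\mu,\Omega)=\sum_{j\in M}L(\mu,j)\,\E[\pi_j(\mu+G)],\qquad G\sim N(0,\Omega).
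\end{align*}

\subsection{Statement of the Rule}
We recall the EUR rule $\delta_n^\star$ for $n\geq2$ \citep[Algorithm~1]{Kato2026}. With one class, it is $\plug_n$. With several classes, fix a utility scale $\sigma_U>0$ and set
\begin{align*}
 k=\lfloor n^{4/5}\rfloor,\qquad N=n-k,\qquad \beta=\sigma_Uk^{-3/8}.
\end{align*}
The proofs use only the following properties of these sequences:
\begin{align}
 k/n\to0,\qquad k\beta^2/\log n\to\infty,\qquad \sqrt n\,\beta^2\to0.
 \label{eq:tuning}
\end{align}
Let $\hth_0$ and $\hth_1$ be the maximum likelihood estimates from the first $k$ and the last $N$ observations. The candidate set is $\widehat M=\{j:g_j(\hth_0)\leq\beta\}$. The rule selects a class $J\in\widehat M$ as follows and holds $w_J(\hth_1)$.

\paragraph{One or two candidates.}
The class $J$ is the smallest maximizer of $B_j(\hth_1)$ over $j\in\widehat M$.

\paragraph{Three or more candidates.}
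Write $M=\widehat M$. Let $\bar U\geq1$ bound $|U|$ at attainable wealth, and let $\Lambda\geq1$ bound the eigenvalues of every $\Omega_M+\Id$ on $\Theta^+$. Put $\tau=n^{-1/32}$, $\epsilon=n^{-4}$, $\lambda=\log(n+1)$, $\rho=2\bar U\sqrt N$, and $\rho'=\rho+(1+\sqrt\Lambda)\lambda$. With an independent standard normal vector $Z$, form
\begin{align*}
 \widehat\Omega=\Omega_M(\hth_0)+\tau^2\Id,\qquad Y=\sqrt N\,d_M(\hth_1)+\tau Z.
\end{align*}
Divide $[-\rho',\rho']^q$ into Cartesian cells of side at most $\epsilon$. A \emph{cell selector} is constant on each cell and selects $m_0$ outside the cells. Let $\widehat\pi$ be the cell selector that minimizes the maximum of $\calG(\pi,\mu,\widehat\Omega)$ over a Cartesian grid of means with mesh at most $\epsilon$ that spans $[-\rho,\rho]^q$. This is a finite linear program, and its lexicographic solution is used. Draw $J_0$ from $\widehat\pi(Y)$. If $\max_iY_i-Y_{J_0}\leq\lambda$, set $J=J_0$. Otherwise, let $J$ maximize $Y_i$.

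\subsection{Reduction to the Plug-in Rule}
Let $\kappa>0$ be a Lipschitz constant of all the gaps on $\Theta^+$. Let $E_n$ be the set of $\theta\in\Theta$ at which three or more gaps are at most $2\beta$.

\begin{lemma}[Screening]
\label{lem:screen}
Suppose that Assumption~\ref{ass:A} holds with several classes. The event $|\hth_0-\theta|\leq\beta/(2\kappa)$ has probability $1-o(1/n)$ uniformly on $\Theta$, and on this event
\begin{align}
 A(\theta)\subseteq\widehat M\subseteq\{j:g_j(\theta)\leq2\beta\}.
 \label{eq:sandwich}
\end{align}
Moreover, $\calR_n(\delta_n^\star,\theta)=\calR_N(\plug_N,\theta)+o(1/n)$ uniformly on $\Theta\setminus E_n$.
\end{lemma}

The proof is at the end of Appendix~\ref{app:plug}.

\section{Minimax Optimality}
\label{sec:minimax}

\subsection{Minimax Constant}
The value of the Gaussian comparison is $\gamma_M(\Omega)=\inf_\pi\sup_{\mu\in\bbR^q}\calG(\pi,\mu,\Omega)$. Define the normalization $a_n$ and the constant $C_{\mathrm{mm}}$ by
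\begin{align*}
 a_n&=\sqrt n,& C_{\mathrm{mm}}&=\sup_{\theta\in\calT}\gamma_{A(\theta)}\big(\Omega_{A(\theta)}(\theta)\big)&&\text{if }\calT\neq\varnothing,\\
 a_n&=n,& C_{\mathrm{mm}}&=\sup_{\theta\in\Theta}c_{m(\theta)}(\theta)&&\text{if }\calT=\varnothing.
\end{align*}
Lemma~\ref{lem:chart}(b) deals with boundary ties and with subsets of ties in one step.

\begin{lemma}[Interior ties suffice]
\label{lem:gamma}
The function $\gamma_M$ is continuous on positive definite matrices. Under Assumption~\ref{ass:A} with $\calT\neq\varnothing$, the constant $C_{\mathrm{mm}}$ is finite and is unchanged if its supremum is restricted to $\calT\cap\interior\Theta$. Furthermore, $\gamma_M(\Omega_M(\theta))\leq C_{\mathrm{mm}}$ whenever $\theta\in\calT$, $M\subseteq A(\theta)$, and $|M|\geq2$.
\end{lemma}

\subsection{Minimax Lower Bound}
At an interior tie, the efficient statistic and the class of the chosen portfolio have a joint limit along a subsequence. This limit defines a selector.

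\begin{proposition}[Lower bound for all rules]
\label{prop:mm-lower}
Under either assumption, $\liminf_na_n\calV_n^{\mathrm{mm}}\geq C_{\mathrm{mm}}$.
\end{proposition}

\subsection{Worst-Case Upper Bound}
Conditioning on the first sample and passing to a subsequence makes the candidate set fixed and the estimated covariance deterministic. What remains is a comparison with one Gaussian problem.

\begin{proposition}[Worst case of the EUR rule]
\label{prop:mm-upper}
Under either assumption,
\begin{align*}
 \limsup_{n\to\infty}a_n\sup_{\theta\in\Theta}\calR_n(\delta_n^\star,\theta)\leq C_{\mathrm{mm}}.
\end{align*}
\end{proposition}

\subsection{Minimax Optimality}
The three results above are proved in Appendix~\ref{app:minimax}. The EUR rule is one of the rules in the infimum that defines $\calV_n^{\mathrm{mm}}$, so the two bounds give the first theorem.

\begin{theorem}[Minimax optimality; \citealp{Kato2026}, Theorem 5.4]
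\label{thm:minimax}
Under Assumption~\ref{ass:A} or Assumption~\ref{ass:B},
\begin{align*}
 \lim_{n\to\infty}a_n\sup_{\theta\in\Theta}\calR_n(\delta_n^\star,\theta)
 =\lim_{n\to\infty}a_n\calV_n^{\mathrm{mm}}=C_{\mathrm{mm}}.
\end{align*}
\end{theorem}

\section{Bayes Optimality}
\label{sec:bayes}

\subsection{Bayes Lower Bound}
The following comparison is the main step of this study. Its proof involves no limit distribution, and the only property of the ties that it uses is that they form a null set.

\begin{lemma}[The plug-in rule is nearly Bayes]
\label{lem:compare}
Let $h=\varphi^2$, where $\varphi$ is smooth with compact support in $\interior\Theta$. Under either assumption,
\begin{align*}
 \calV_n^h=\int_\Theta\calR_n(\plug_n,\theta)h(\theta)\rmd\theta-o(1/n).
\end{align*}
\end{lemma}

In the bounded model, the reason is that the posterior expected utility is a perturbation of $V(\hth,\cdot)$ of size $1/n$. Within a class, such a perturbation is worth only its square. A change of class can be worth order $1/n$, but only on the unlikely event that $\hth$ is that close to a tie.

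Regret is nonnegative, so $\calV_n^h$ is increasing in $h$. Approximation from below therefore extends the bound to all continuous priors.

\begin{proposition}[Integrated lower bound]
\label{prop:b-lower}
Under either assumption, every continuous $h\geq0$ satisfies $\liminf_nn\calV_n^h\geq C_{\mathrm B}(h)$.
\end{proposition}

\subsection{Integrated Upper Bound}
Outside $E_n$, the EUR rule has the regret of the plug-in rule. The set $E_n$ is small enough for the worst-case bound to be used there.

\begin{proposition}[Integrated regret of the EUR rule]
\label{prop:b-upper}
Under either assumption, every continuous $h\geq0$ satisfies
\begin{align*}
 \limsup_{n\to\infty}n\int_\Theta\calR_n(\delta_n^\star,\theta)h(\theta)\rmd\theta\leq C_{\mathrm B}(h).
\end{align*}
\end{proposition}

\subsection{Bayes Optimality}
These results are proved in Appendix~\ref{app:bayes}. The two bounds agree and give the second theorem.

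\begin{theorem}[Bayes optimality; \citealp{Kato2026}, Theorem 6.3]
\label{thm:bayes}
Under Assumption~\ref{ass:A} or Assumption~\ref{ass:B}, the same rule $\delta_n^\star$ satisfies, for every continuous prior density $h$ on $\Theta$,
\begin{align*}
 \lim_{n\to\infty}n\int_\Theta\calR_n(\delta_n^\star,\theta)h(\theta)\rmd\theta
 =\lim_{n\to\infty}n\calV_n^h=C_{\mathrm B}(h).
\end{align*}
\end{theorem}

\section{Conclusion}
\label{sec:conclusion}
We have reproved the minimax and Bayes optimality of the EUR rule with its exact constants. Every statement of order $1/n$ reduces to one calculation for the plug-in rule: integration by parts transfers that calculation to the Bayes value, and screening transfers it to the EUR rule. Propositions~\ref{prop:plug} and~\ref{prop:b-lower} also show that the plug-in rule is itself asymptotically Bayes optimal under every continuous prior. The sample split and the linear program thus serve only the worst-case criterion.

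\appendix

\section{Proofs for Estimation Error and the Plug-in Rule}
\label{app:plug}

\begin{proof}[Proof of Lemma~\ref{lem:mle}]
For $\theta\in\Theta$ and $\vartheta\in\Theta^+\setminus\{\theta\}$, consider the function of the return
\begin{align*}
 Q_{\theta,\vartheta}=\frac{\log p_\vartheta-\log p_\theta-(\vartheta-\theta)^\top S_\theta}{|\vartheta-\theta|^2}.
\end{align*}
Away from the diagonal, it is continuous in $(\theta,\vartheta)$ for the supremum norm, and its $P_\theta$-mean is negative by identifiability. Near the diagonal, it is uniformly within $C|\vartheta-\theta|$ of $\frac12u^\top(\nabla^2\log p_\theta)u$, where $u=(\vartheta-\theta)/|\vartheta-\theta|$. The latter function is continuous in $(\theta,u)$ and has mean $-\frac12u^\top I_\theta u$. By compactness, the family $\{Q_{\theta,\vartheta}\}$ is totally bounded in the supremum norm, and $\E_\theta[Q_{\theta,\vartheta}]\leq-2c_0$ for some $c_0>0$.

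Apply Hoeffding's inequality to a finite net of this family. Outside an event of probability $Ce^{-cn}$, the sample mean of $Q_{\theta,\vartheta}$ is at most $-c_0$ for all $\vartheta$. The likelihood at $\hth$ is at least that at $\theta$, so
\begin{align*}
 0\leq(\hth-\theta)^\top\bar S-c_0|\hth-\theta|^2,
 \qquad\text{and hence}\qquad|\hth-\theta|\leq|\bar S|/c_0.
\end{align*}
Hoeffding's inequality for $\bar S$ gives the tail bound. The term $Ce^{-cn}$ is absorbed because only $t\leq\operatorname{diam}\Theta^+$ matters.

In particular, $\hth$ is interior to $\Theta^+$ outside an event of probability $Ce^{-cn}$. The score equation then reads $0=\bar S-\widehat I(\hth-\theta)+O(|\hth-\theta|^2)$, where $\widehat I=-n^{-1}\sum_i\nabla^2\log p_\theta(R_i)$. Thus
\begin{align*}
 |\eta|\leq C|\hth-\theta|\,\big(|\widehat I-I_\theta|+|\hth-\theta|\big).
\end{align*}
Both factors are $O(n^{-1/2})$ in $L^4$, and $\eta$ is bounded on the exceptional event. Hence $\|\eta\|_2\leq C/n$.
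\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
The first claim follows from the continuity of the gaps. At a boundary tie, $\Theta$ is locally one side of a smooth hypersurface, so $\interior\Theta$ is locally the positivity set of a function whose gradient is a nonzero normal. By Assumption~\ref{ass:A}(iii)--(iv), the proposed distinguished coordinates have independent gradients at $\theta_0$. Complete them with affine functions, apply the inverse function theorem, and shrink the cube.

For (a), cover $\Theta$ by finitely many such neighborhoods. In each, for small $b$, only classes in $A(\theta_0)$ can have gap at most $b$. A tie then forces a nonzero linear form in $x$ to vanish. Three gaps at most $b$ confine two independent linear forms in $x$ to $[-b,b]$. This proves both volume statements.

For (b), take $m\in M$. Set the coordinates $B_m-B_j$ with $j\in M\setminus\{m\}$ to zero, and let all other coordinates decrease to zero through positive values.
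\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plug}]
The regret is $g_{\widehat m}(\theta)+\alpha_{\widehat m}$, where $\alpha_j=B_j(\theta)-V(\theta,w_j(\hth))$.

\emph{Allocation.}
The derivative of $V(\theta,\cdot)$ along class $j$ vanishes at $w_j(\theta)$, so
\begin{align}
 \alpha_j=\tfrac12(\hth-\theta)^\top\Psi_j(\theta)(\hth-\theta)+O(|\hth-\theta|^3),
 \qquad 0\leq\alpha_j\leq C|\hth-\theta|^2.
 \label{eq:alloc}
\end{align}
By \eqref{eq:mle}, $n\E_\theta[\alpha_j]\to c_j(\theta)$ uniformly on $\Theta$. This settles the case of one class. With several classes, $\widehat m=\ell$ implies $g_\ell(\hth)=0$ and hence $g_\ell(\theta)\leq C|\hth-\theta|$. Lemma~\ref{lem:mle} gives
\begin{align}
 \Pr\nolimits_\theta(\widehat m=\ell)\leq Ce^{-cng_\ell(\theta)^2}.
 \label{eq:tail}
\end{align}
If $\calT=\varnothing$, then $\Delta$ is bounded away from zero on $\Theta$, and the uniform limit follows. In general, $n\E_\theta[\alpha_{\widehat m}]$ is bounded and tends to $c_{m(\theta)}(\theta)$ off the null set $\calT$. Its integral therefore tends to the first term of \eqref{eq:CB}.

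\emph{Selection.}
Fix an ordered pair $m\neq\ell$, and write $f=B_m-B_\ell$ and $s=s_{m\ell}$. By Lemma~\ref{lem:mle} and the central limit theorem for bounded triangular arrays,
\begin{align}
 \sqrt n\,f(\hth)\rightsquigarrow N\big(v,s^2(\theta)\big)\ \text{ under }\theta_n,
 \quad\text{if }\theta_n\to\theta\text{ in }\Theta\text{ and }\sqrt n\,f(\theta_n)\to v.
 \label{eq:clt}
\end{align}
We claim that
\begin{align}
 n\int_{\{\theta\in\Theta:\,m(\theta)=m\}}f(\theta)\Pr\nolimits_\theta(\widehat m=\ell)\,h(\theta)\rmd\theta
 \longrightarrow\frac14\int_{\calT_{m\ell}}\frac{s^2h}{|\nabla f|}\rmd\mathcal H^{p-1}<\infty.
 \label{eq:pair}
\end{align}
Summing \eqref{eq:pair} over ordered pairs gives the second term of \eqref{eq:CB}.

Both sides are linear in $h$. By a finite partition of unity, we may assume that $h$ vanishes outside one neighborhood $O$ from Lemma~\ref{lem:chart}, centered at $\theta_0$. If $m\notin A(\theta_0)$, both sides vanish. If $\ell\notin A(\theta_0)$, the right side vanishes and the left side tends to zero by \eqref{eq:tail}.

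Otherwise, use the coordinates $x=(x_1,y)$ with $x_1=f$, and put $\omega=|\det\partial\theta/\partial x|$. Let $\mathcal Y$ be the set of $y\in(-a,a)^{p-1}$ whose distinguished coordinates are positive. Up to a null set, the domain of integration in $O$ is $(0,a)\times\mathcal Y$, and $\calT_{m\ell}\cap O$ is its face $\{0\}\times\mathcal Y$. The substitution $x_1=v/\sqrt n$ turns the left side of \eqref{eq:pair} into
\begin{align*}
 \int_{\mathcal Y}\int_0^{a\sqrt n}v\,\Pr\nolimits_{\theta(v/\sqrt n,\,y)}(\widehat m=\ell)\;(h\omega)(v/\sqrt n,y)\rmd v\rmd y.
\end{align*}
By \eqref{eq:tail}, the integrand is at most $Cve^{-cv^2}$. For $y\in\mathcal Y$, only $m$ and $\ell$ are optimal at $\theta(0,y)$, so $\widehat m\in\{m,\ell\}$ with probability tending to one. By \eqref{eq:clt}, the probability in the integrand tends to $\Phi(-v/s)$, with $s>0$ evaluated at $\theta(0,y)$. Since $\int_0^\infty v\Phi(-v/s)\rmd v=s^2/4$, dominated convergence gives the finite limit $\frac14\int_{\mathcal Y}(s^2h\omega)(0,y)\rmd y$. Finally, the component of $\partial\theta/\partial x_1$ normal to the face is $1/|\nabla f|$, so $\omega(0,y)\rmd y=\mathrm d\mathcal H^{p-1}/|\nabla f|$. This proves \eqref{eq:pair}.
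\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
By Lemma~\ref{lem:mle} and \eqref{eq:tuning}, both $\hth_0$ and $\hth_1$ lie within $\beta/(2\kappa)$ of $\theta$ with probability $1-o(1/n)$, uniformly on $\Theta$. The bound on $\hth_0$ gives $|g_j(\hth_0)-g_j(\theta)|\leq\beta/2$ for all $j$, and hence \eqref{eq:sandwich}. The two bounds together give $g_{m(\hth_1)}(\hth_0)\leq\kappa|\hth_0-\hth_1|\leq\beta$, so $m(\hth_1)$ is a candidate. If $\theta\notin E_n$, there are at most two candidates, and therefore $J=m(\hth_1)$. Regret is bounded, so the exceptional event contributes $o(1/n)$.
\end{proof}

\section{Proofs of Minimax Optimality}
\label{app:minimax}

\begin{proof}[Proof of Lemma~\ref{lem:gamma}]
Selecting the largest observation loses at most $2|G|_\infty$. Hence $\gamma_M(\Omega)\leq2\sqrt{\tr\Omega}$, and $C_{\mathrm{mm}}$ is finite. A selector can add independent noise to its observation, so $\gamma_M$ is increasing in the positive semidefinite order. Rescaling gives $\gamma_M(t\Omega)=\sqrt t\,\gamma_M(\Omega)$. Any symmetric matrix close enough to a positive definite $\Omega$ lies between $(1-\varepsilon)\Omega$ and $(1+\varepsilon)\Omega$, which proves continuity.

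Let $\theta\in\calT$ and $M\subseteq A(\theta)$ with $|M|\geq2$. Then $\Omega_M(\theta)$ is positive definite by Assumption~\ref{ass:A}(iii). By Lemma~\ref{lem:chart}(b) and continuity, $\gamma_M(\Omega_M(\theta))$ is a limit of values $\gamma_{A(\theta')}(\Omega_{A(\theta')}(\theta'))$ at interior ties $\theta'$. Both remaining claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mm-lower}]
Suppose first that $\calT=\varnothing$. For any continuous prior density $h$, we have $\calV_n^{\mathrm{mm}}\geq\calV_n^h$. Proposition~\ref{prop:b-lower}, whose proof uses nothing from Section~\ref{sec:minimax}, gives $\liminf_nn\calV_n^{\mathrm{mm}}\geq\int c_{m(\theta)}(\theta)h(\theta)\rmd\theta$. Without ties, $c_{m(\theta)}(\theta)$ is continuous on $\Theta$, and we let $h$ concentrate near its maximizer.

Now let $\theta_0$ be an interior tie. Put $M=A(\theta_0)$, $\dot d=\nabla d_M(\theta_0)$, $I=I_{\theta_0}$, and $\Omega=\Omega_M(\theta_0)$. By Lemma~\ref{lem:gamma}, it suffices to prove $\liminf_n\sqrt n\,\calV_n^{\mathrm{mm}}\geq\gamma_M(\Omega)$.

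Take rules whose worst-case expected regret is within $1/n$ of $\calV_n^{\mathrm{mm}}$. Let $J_n$ be the smallest index in $M$ of a class that contains the chosen portfolio $\widehat w$, or $m_0$ if there is none. Let $Y_n=\sqrt n\,\dot d\,I^{-1}\bar S$, with the score taken at $\theta_0$. Under $\theta_0$, we have $Y_n\rightsquigarrow N(0,\Omega)$, so the pairs $(Y_n,J_n)$ are tight. Choose a subsequence along which $\sqrt n\,\calV_n^{\mathrm{mm}}$ tends to its limit inferior and $(Y_n,J_n)\rightsquigarrow(Y_\infty,J_\infty)$. Define the selector $\pi_j(y)=\Pr(J_\infty=j\mid Y_\infty=y)$.

Fix $\mu\in\bbR^q$ and put $\theta_n=\theta_0+I^{-1}\dot d^\top\Omega^{-1}\mu/\sqrt n$, which is in $\Theta$ for large $n$. Then $\sqrt n\,g_j(\theta_n)$ tends to $L(\mu,j)$ for $j\in M$ and to infinity for $j\notin M$. Every portfolio in class $j$ has regret at least $g_j$, so
\begin{align*}
 \sqrt n\,r(\theta_n,\widehat w)\geq L(\mu,J_n)-o(1)
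\end{align*}
with a deterministic remainder. By Taylor's formula, the logarithm of the likelihood ratio $\ell_n$ of $\theta_n$ to $\theta_0$ is $\mu^\top\Omega^{-1}Y_n-\frac12\mu^\top\Omega^{-1}\mu+o_P(1)$. Fatou's lemma for convergence in distribution gives, along the subsequence,
\begin{align*}
 \lim\sqrt n\,\calV_n^{\mathrm{mm}}
 &\geq\liminf\E_{\theta_0}[L(\mu,J_n)\ell_n]\\
 &\geq\E\Big[L(\mu,J_\infty)\,e^{\mu^\top\Omega^{-1}Y_\infty-\mu^\top\Omega^{-1}\mu/2}\Big]
 =\calG(\pi,\mu,\Omega).
\end{align*}
Neither the subsequence nor $\pi$ depends on $\mu$. Taking the supremum over $\mu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mm-upper}]
With one class, the claim is part of Proposition~\ref{prop:plug}. With several classes and $\calT=\varnothing$, the set $E_n$ is empty for large $n$, and the claim follows from Lemma~\ref{lem:screen}, Proposition~\ref{prop:plug}, and $N/n\to1$.

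Let $\calT\neq\varnothing$. By \eqref{eq:alloc}, allocation costs $O(1/n)$ whichever class is selected. The two samples are independent, so by Lemma~\ref{lem:screen} it suffices to show that
\begin{align}
 \limsup_n\sqrt N\,\E_{\theta_n}[g_J(\theta_n)]\leq C_{\mathrm{mm}}
 \label{eq:goal}
\end{align}
for arbitrary $\theta_n\in\Theta$, with $\hth_0$ held fixed at arbitrary points $\vartheta_n$ such that $|\vartheta_n-\theta_n|\leq\beta/(2\kappa)$. Passing to subsequences, we may assume that $\theta_n\to\theta_0$ and that the candidate set is a fixed set $M$. By \eqref{eq:sandwich}, $A(\theta_n)\subseteq M\subseteq A(\theta_0)$. If $|M|=1$, the selection loss is zero. Otherwise put $\Omega=\Omega_M(\theta_0)$, which is positive definite. By Lemma~\ref{lem:gamma}, it is enough to bound the left side of \eqref{eq:goal} by $\gamma_M(\Omega)$.

\emph{Two candidates.}
Along a further subsequence, $M=\{m,\ell\}$ with $m\in A(\theta_n)$ and $v_n=\sqrt N\,g_\ell(\theta_n)\to v\in[0,\infty]$. The normalized loss is at most $v_n\Pr((B_m-B_\ell)(\hth_1)\leq0)$. If $v=\infty$, this is at most $Cv_ne^{-cv_n^2}\to0$ by Lemma~\ref{lem:mle}. If $v<\infty$, it tends to $v\Phi(-v/\sqrt\Omega)$ by \eqref{eq:clt}. By the Neyman--Pearson lemma, the risks of any selector at $\mu=v$ and $\mu=-v$ have at least this average. The limit is thus at most $\gamma_M(\Omega)$.

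\emph{Three or more candidates.}
For a bounded measurable $F$ on $\bbR^q$, write $F^\tau(y)=\E[F(y+\tau Z)]$. Differentiating the Gaussian density gives
\begin{align}
 \sup|\nabla^iF^\tau|\leq C\tau^{-i}\sup|F|\qquad(i=1,2,3).
 \label{eq:smooth}
\end{align}
Put $\mu=\sqrt N\,d_M(\theta_n)$, $X=\sqrt N\,d_M(\hth_1)-\mu$, and $W=X+\tau Z$, so that $Y=\mu+W$. We have $|\mu|_\infty\leq\rho$. Since $M$ contains an optimal class, $\sqrt N\,g_J(\theta_n)=L(\mu,J)$. We prove in turn the three inequalities in
\begin{align}
 \E[L(\mu,J)]\leq\E[F(W)]+o(1)\leq\calG(\widehat\pi,\mu,\widehat\Omega)+o(1)\leq\gamma_M(\Omega)+o(1),
 \label{eq:chain}
\end{align}
where $F(z)=\sum_j\widehat\pi_j(\mu+z)\min\{L(\mu,j),2\lambda\}$.

First, the threshold ensures that $L(\mu,J)\leq\lambda+2|W|_\infty$. If $|W|_\infty\leq\lambda/2$, a replacement of $J_0$ can only reduce the loss, because then $\mu_J-\mu_{J_0}>\lambda-2|W|_\infty\geq0$. If $|W|_\infty>\lambda/2$, the loss is at most $4|W|_\infty\leq8|W|_\infty^2/\lambda$. In both cases,
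\begin{align*}
 L(\mu,J)\leq\min\{L(\mu,J_0),2\lambda\}+8|W|^2/\lambda.
\end{align*}
As $\E[|W|^2]\leq C$, the first inequality in \eqref{eq:chain} follows.

Second, $\E[F(W)]=\E[F^\tau(X)]$. By Lemma~\ref{lem:mle}, $X$ is within $CN^{-1/2}$ in $L^1$ of $N^{-1/2}\sum_i\xi_i$, where the sum runs over the second sample and $\xi_i=\nabla d_M(\theta_n)I_{\theta_n}^{-1}S_{\theta_n}(R_i)$. These vectors are bounded and centered, with covariance $\Omega_M(\theta_n)$. Following \citet{Lindeberg1922}, replace them one at a time by Gaussian vectors with the same covariance. The Taylor terms of order at most two cancel in expectation, so each replacement costs at most $CN^{-3/2}\sup|\nabla^3F^\tau|$. The result has the law of $\Omega_M(\theta_n)^{1/2}Z'$ for a standard normal $Z'$. This vector is within $C\beta$ in $L^1$ of $\Omega_M(\vartheta_n)^{1/2}Z'$, because $\Omega_M^{1/2}$ is Lipschitz near $\theta_0$. Hence, for $G\sim N(0,\widehat\Omega)$, \eqref{eq:smooth} and \eqref{eq:tuning} give
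\begin{align*}
 \big|\E[F(W)]-\E[F(G)]\big|\leq C\lambda\big(\tau^{-3}N^{-1/2}+\tau^{-1}\beta\big)\longrightarrow0.
\end{align*}
Since $\E[F(G)]\leq\calG(\widehat\pi,\mu,\widehat\Omega)$, the second inequality follows.

Third, let $\pi$ be any selector, and let $\pi'$ be the cell selector that agrees with $\pi^\tau$ at the center of each cell. By \eqref{eq:smooth}, $|\pi'-\pi^\tau|\leq C\epsilon/\tau$ on the cells. At a mean $\mu'\in[-\rho,\rho]^q$, losses are at most $2\rho$, and $\mu'+G$ misses the cells with probability at most $Ce^{-c\lambda^2}$. Therefore
\begin{align*}
 \calG(\pi',\mu',\widehat\Omega)
 \leq\calG(\pi^\tau,\mu',\widehat\Omega)+C\rho\big(\epsilon/\tau+e^{-c\lambda^2}\big)
 =\calG(\pi,\mu',\widehat\Omega+\tau^2\Id)+o(1),
\end{align*}
uniformly in $\pi$ and $\mu'$. The value of the linear program is thus at most $\gamma_M(\widehat\Omega+\tau^2\Id)+o(1)=\gamma_M(\Omega)+o(1)$. Finally, by \eqref{eq:smooth}, the function $\calG(\widehat\pi,\cdot,\widehat\Omega)=\calG(\widehat\pi^\tau,\cdot,\Omega_M(\vartheta_n))$ has Lipschitz constant at most $C\rho/\tau$ on $[-\rho,\rho]^q$. Moving from the nearest grid point to $\mu$ costs at most $C\rho\epsilon/\tau\to0$. This proves the last inequality in \eqref{eq:chain}.
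\end{proof}

\section{Proofs of Bayes Optimality}
\label{app:bayes}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
By scaling, assume that $\int h=1$. Expectations and norms in this proof refer to the joint law of $\theta\sim h$ and the sample $D$. Define
\begin{align*}
 e=\big|\E[\theta-\hth\mid D]\big|+\E\big[|\theta-\hth|^2\,\big|\,D\big].
\end{align*}

\emph{The size of $e$.}
Let $\psi(D)$ be bounded. By \eqref{eq:diff}, the function $\theta\mapsto h(\theta)\E_\theta[\psi]$ has a bounded gradient. It also has compact support, so its gradient integrates to zero. Since $\nabla h=0$ wherever $h=0$, this says that $\E[\psi\,(n\bar S+\nabla\log h(\theta))]=0$. As $\psi$ is arbitrary,
\begin{align}
 \E[\bar S\mid D]=-\frac1n\E[\nabla\log h(\theta)\mid D].
 \label{eq:score}
\end{align}
The right side is $O(1/n)$ in $L^2$, because $\E[|\nabla\log h|^2]\leq4\int|\nabla\varphi|^2$. Now write
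\begin{align*}
 \hth-\theta=I_{\hth}^{-1}\bar S+\big(I_\theta^{-1}-I_{\hth}^{-1}\big)\bar S+\eta.
\end{align*}
The matrix $I_{\hth}^{-1}$ is a bounded function of $D$, so \eqref{eq:score} and conditional Jensen give
\begin{align*}
 \|e\|_2\leq\frac Cn+\big\|I_\theta^{-1}-I_{\hth}^{-1}\big\|_4\,\|\bar S\|_4+\|\eta\|_2+\|\hth-\theta\|_4^2.
\end{align*}
Under either assumption, $I_\theta^{-1}$ is uniformly continuous on $\Theta^+$, and \eqref{eq:mle} yields $\|e\|_2=o(n^{-1/2})$. Under Assumption~\ref{ass:A}, it is Lipschitz, and Lemma~\ref{lem:mle} yields $\|e\|_2=O(1/n)$.

\emph{The gain from another portfolio.}
Let $\widetilde w=w_{\widehat m}(\hth)$ be the plug-in portfolio. For $w\in\calW$, the function $\theta\mapsto V(\theta,w)-V(\theta,\widetilde w)$ and its first two derivatives are bounded by $C|w-\widetilde w|$, and its value at $\hth$ is $-r(\hth,w)$. Expand it at $\hth$ and integrate against the posterior. Simultaneously for all $w\in\calW$,
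\begin{align}
 \E[V(\theta,w)-V(\theta,\widetilde w)\mid D]\leq-r(\hth,w)+Ce\,|w-\widetilde w|.
 \label{eq:gain}
\end{align}
If $w\in\calW_{\widehat m}$, then $r(\hth,w)\geq c|w-\widetilde w|^2$ by \eqref{eq:concave}, and the right side of \eqref{eq:gain} is at most $Ce^2$. For any other $w$, we have $r(\hth,w)\geq\Delta(\hth)$, and the right side is at most $Ce-\Delta(\hth)$. These bounds do not involve $w$, so they apply to every randomized rule:
\begin{align*}
 0\leq\int_\Theta\calR_n(\plug_n,\theta)h(\theta)\rmd\theta-\calV_n^h
 \leq C\|e\|_2^2+C\|e\|_2\Pr\big(\Delta(\hth)\leq Ce\big)^{1/2}.
\end{align*}
The first term is $o(1/n)$. The second is present only with several classes, where $\|e\|_2=O(1/n)$. There, $\Delta(\hth)-Ce$ converges in probability to $\Delta(\theta)$, which is almost surely positive by Lemma~\ref{lem:chart}(a). The probability tends to zero, and the second term is also $o(1/n)$.
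\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:b-lower}]
For $i\geq1$, restrict $(\sqrt h-1/i)_+$ to the points of $\Theta$ at distance more than $1/i$ from $\partial\Theta$, extend it by zero, and mollify it. Since $\sqrt h$ is uniformly continuous, a small enough mollification radius gives a smooth $\varphi_i$ with compact support in $\interior\Theta$ and $0\leq\varphi_i\leq\sqrt h$. Moreover, $\varphi_i^2\to h$ at every point of $\interior\Theta$. By monotonicity, Lemma~\ref{lem:compare}, and Proposition~\ref{prop:plug},
\begin{align*}
 \liminf_nn\calV_n^h\geq\lim_nn\calV_n^{\varphi_i^2}=C_{\mathrm B}(\varphi_i^2).
\end{align*}
The functional $C_{\mathrm B}$ is integration against a finite measure carried by $\interior\Theta$, so $C_{\mathrm B}(\varphi_i^2)\to C_{\mathrm B}(h)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:b-upper}]
With one class, the claim is Proposition~\ref{prop:plug}. Otherwise, use Lemma~\ref{lem:screen} outside $E_n$. The set $E_n$ has volume $O(\beta^2)$ by Lemma~\ref{lem:chart}(a), and the expected regret on it is $O(n^{-1/2})$ by Proposition~\ref{prop:mm-upper}. Hence
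\begin{align*}
 n\int_\Theta\calR_n(\delta_n^\star,\theta)h(\theta)\rmd\theta
 \leq n\int_\Theta\calR_N(\plug_N,\theta)h(\theta)\rmd\theta+o(1)+C\sqrt n\,\beta^2.
\end{align*}
By Proposition~\ref{prop:plug} and \eqref{eq:tuning}, the right side tends to $C_{\mathrm B}(h)$.
\end{proof}

\end{document}
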